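# Sharp Error Bounds for a Nonconvex and Nonsmooth Restoration Model under Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang restore images degraded by Cauchy noise by combining a concave gradient potential with a fidelity term that is convexified around a median filter. We determine how accurate this model can be on $n\times n$ images with values in $[0,1]$ and total variation at most $2n$. The bounds hold in probability as $n\to\infty$, with the noise level, blur kernel, median window and fidelity constants $\gamma,\mu$ fixed.

For denoising with the $3\times3$ median and the best regularization weight, the worst-case mean squared error of global minimizers has exact order $(n\log n)^{-3/5}$ for a fixed logarithmic potential, $n^{-3/(5-p)}$ for a fixed $p$-power potential, and $n^{-3/4}$ for total variation. The best order over all estimators is $n^{-1}$ up to logarithms. No potential allowed in the model with $t\varphi'(t)$ nondecreasing gives global minimizers a better order than total variation, even if it is tuned with knowledge of the true image. We also obtain the exact orders for larger windows and, for the error measured after blurring, for fixed nonnegative kernels.

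For denoising with a fixed logarithmic potential and a sufficiently small proximal parameter, the algorithm of Chen and Wang has order $n^{-3/5}$ when started at the noisy image. Started at zero, it achieves $O(n^{-3/4}\log^4n)$. This is optimal among critical points up to the logarithm, and polynomially better than global minimization.

**AMS subject classifications:** 62G05, 62G35, 90C26, 94A08

**Key words:** Cauchy noise, nonconvex regularization, median filter, lower bound, image restoration.

## 1 Introduction

Cauchy noise is a standard description of impulsive degradation in imaging. An $n\times n$ image $x$ is observed as
$$f=Hx+\varepsilon,$$
where $H$ is a blur and the $\varepsilon_i$ are independent with density $\xi/(\pi(\xi^2+t^2))$.

The negative log-likelihood of this noise is not convex. Sciacchitano, Dong and Zeng [15] made it convex by adding a quadratic distance to the median-filtered data, and combined it with total variation (TV). Mei et al. [11] instead treated the likelihood without that term. Since concave potentials are known to keep edges sharp [12], Chen and Wang [4] replaced TV in the model of [15] by such a potential. They proposed an inexact iterative algorithm with proximal linearization (IIAPL) and proved, under the Kurdyka-Łojasiewicz property, that it converges to a critical point. With parameters tuned for the best PSNR, they reported better restorations than TV gives. Their analysis does not estimate the distance from the critical point to the true image.

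Such estimates are well developed for convex models. Under Gaussian noise, TV denoising has mean squared error $n^{-1}$, up to logarithms, on images of total variation $O(n)$, and this is optimal [8,14]. Finer results for piecewise constant images are in [16]. Quantile TV attains the same order in Huber loss under Cauchy noise [10]. The risk of the median filter itself was studied in [1]. The closest work on lower bounds is that of Han and Wellner [7], who showed that heavy tails make least squares suboptimal over suitably chosen function classes. These results do not cover the model of [4], and they do not show how the error depends on the potential or on the critical point selected.

In this paper, we answer both questions. The median of $2s-1$ Cauchy variables has tails of order $t^{-s}$, so the convexifying term contains rare, high peaks. A slowly growing potential removes them only when its weight is large, and a large weight erases thin objects. We prove that this conflict determines the worst-case error. For the potentials in Assumption 2.1, the results are as follows.

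- For a fixed potential $\varphi$, let $h$ solve $h^s=n\varphi(h)$. The best error of global minimizers, measured after blurring, has exact order $h^{2-s}$ (Theorems 3.1 and 3.2).
- The TV order $n^{-(s-2)/(s-1)}$ is a lower bound for global minimizers over all potentials. It is also a lower bound for the mean squared error of all critical points of any fixed potential (Theorem 3.2).
- For denoising with a small proximal parameter, IIAPL started at $f$, as in [4], attains the order of the worst critical point. Started at zero, it attains the order of the best one up to $\log^4n$ (Theorems 4.1 and 4.2).

Each lower bound holds on one explicit image for all regularization weights at once, so it covers tuning by PSNR.

Several tools come from earlier work. Writing the noise as a divergence by means of a pseudoinverse follows [8]. Bounding all critical points by testing with the error follows [9]. Sums of optimality conditions over connected level sets appear in [3,16], and Lemma 4.1 is a crude lattice-animal bound in the spirit of [5]. Starting a reweighting scheme from the convex solution is familiar in sparse recovery [2,6].

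Section 2 recalls the model and the algorithm. Section 3 analyzes the error of the model, and Section 4 that of the algorithm. Section 5 compares the resulting rates, and Section 6 concludes.

## 2 The model and numerical algorithm

### 2.1 Basic notation

Pixels form the periodic grid $J=(\mathbb Z/n\mathbb Z)^2$. We put $m=n^2$ and $L=\log n$. Distances $|i-j|$, balls and connectedness refer to the four-neighbour graph. Let
$$d_iu=(u_{i+e_1}-u_i,\;u_{i+e_2}-u_i),\qquad Du=(d_iu)_{i\in J},\qquad \mathrm{TV}(u)=\sum_i\|d_iu\|,$$
where $\|\cdot\|$ is the Euclidean norm. We call $\{i,i+e_1,i+e_2\}$ a *stencil*. The unit vector at pixel $i$ is $\delta_i$, the mean of $u$ is $\bar u$, and $[u]_T$ is $u$ clipped to $[-T,T]$.

True images belong to
$$\mathcal X=\{x\in[0,1]^J:\ \mathrm{TV}(x)\le 2n\}.$$
The *bar* $x^\ell\in\mathcal X$ equals $2/3$ on $\ell$ consecutive columns and $1/3$ elsewhere. The blur $H$ is convolution with a fixed nonnegative kernel of sum one, having $N$ nonzero entries. Thus $\|Hu\|\le\|u\|$.

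**Definition 2.1.** A *gauge* is a continuous nondecreasing function $\vartheta$ on $[0,\infty)$, vanishing only at $0$, such that $\vartheta(t)/t$ is nonincreasing. We write $R_\vartheta(u)=\sum_i\vartheta(\|d_iu\|)$ and define $h_\vartheta>0$ by
$$h_\vartheta^{\,s}=n\,\vartheta(h_\vartheta),$$
where $s$ is the window parameter specified below.

For a fixed gauge, $cn^{1/s}\le h_\vartheta\le Cn^{1/(s-1)}$. Gauges are subadditive, and $\|d_i[u]_T\|\le\min(\|d_iu\|,3T)$. Hence
$$R_\vartheta(u+v)\le R_\vartheta(u)+R_\vartheta(v),\quad R_\vartheta(Hu)\le NR_\vartheta(u),\quad \mathrm{TV}([u]_T)\le\frac{3T}{\vartheta(T)}R_\vartheta(u).\tag{2.1}$$

### 2.2 Nonconvex model

Let $W$ be a fixed centred square window of odd side at least $3$, and write $|W|=2s-1$. Then $s\ge5$, with $s=5$ for the $3\times3$ window. Let $g_i$ be the median of $f$ on $i+W$. The model of [4], where $g$ is denoted by $u_0$, minimizes
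$$F(u)=\sum_i\varphi(\|d_iu\|)+\frac\alpha2\Big(\sum_i\log\big(\gamma^2+(Hu-f)_i^2\big)+\mu\|Hu-g\|^2\Big).\tag{2.2}$$
We fix $\gamma,\mu>0$ with $8\mu\gamma^2\ge1$.

**Assumption 2.1.** The potential $\varphi$ is concave and $C^1$ on $[0,\infty)$, with $\varphi(0)=0$ and with $\varphi'$ positive and Lipschitz. Moreover, $\theta(t):=t\varphi'(t)$ is nondecreasing.

Only the last condition is additional to those of [4]. It holds for TV and for both families named there, $\ln(1+at)$ and $(t+a)^p-a^p$ with $a>0$ and $0<p<1$. All potentials below satisfy Assumption 2.1, so $\varphi$ and $\theta$ are gauges bounded by $\varphi'(0)t$.

Put $\lambda=1/(\alpha\mu)$. Then $\lambda F(u)=\lambda R_\varphi(u)+\sum_iG_i((Hu)_i)$, where
$$G_i'(t)=t-g_i+\psi(t-f_i),\qquad \psi(t)=\frac{t}{\mu(\gamma^2+t^2)},\qquad|\psi|\le b:=\frac1{2\mu\gamma}.$$
A point $u$ is *critical* if there are $\sigma_i\in\mathbb R^2$ with $\|\sigma_i\|\le1$ and $\langle\sigma_i,d_iu\rangle=\|d_iu\|$ such that
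$$\lambda\sum_i\varphi'(\|d_iu\|)\langle\sigma_i,d_iv\rangle+\sum_iG_i'((Hu)_i)(Hv)_i=0\quad\text{for all }v.\tag{2.3}$$
Since $F$ is coercive, global minimizers exist, and they are critical.

Let $w_i$ be the median of $\varepsilon$ on $i+W$. It has a symmetric law, and $|w_i|>t$ requires $s$ entries of the window to exceed $t$ in modulus. Together with the monotonicity of the median, this gives
$$\mathbb P(|w_i|>t)\le Ct^{-s},\qquad \min_{i+W}Hx\le g_i-w_i\le\max_{i+W}Hx.\tag{2.4}$$
By greedy colouring, $J$ splits into boundedly many *classes*, within each of which the windows are disjoint.

Throughout, $n$ is large. Constants $c,C$ may depend on $\xi,\gamma,\mu,H,s$ and on other objects declared fixed. A *level* is a sequence $h=h(n)$ with $L\le h=O(n^{1/(s-1)})$. "With high probability" means with probability tending to one.

We write $X\lesssim a_n$ if for every $\delta>0$ there is a constant $C$ such that $X\le Ca_n$ with probability at least $1-\delta$ for all large $n$. We define $\gtrsim$ likewise. When a bound is asserted for all members of a family, one constant and one event serve the whole family.

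### 2.3 Numerical algorithm

Given $u^k$, $\rho>0$ and $0<\eta<1$, IIAPL replaces the first sum in (2.2) by
$$\sum_i\varphi'(\|d_iu^k\|)\|d_iu\|+\frac\rho2\|u-u^k\|^2 .$$
It accepts any $u^{k+1}$ at which the resulting convex function has a subgradient $\tau^{k+1}$ with $\|\tau^{k+1}\|\le\frac{\rho\eta}2\|u^{k+1}-u^k\|$.

We call any cluster point of the iterates an *output*. By [4, Proposition 3.1], $F(u^k)$ is nonincreasing and $\|u^{k+1}-u^k\|\to0$. Hence outputs exist, and passing to the limit in the subgradient relation shows that they are critical.

## 3 Error analysis of the model

### 3.1 Upper bounds

Let $\Delta^+$ be the pseudoinverse of $D^TD$. The operator $D\Delta^+$ is convolution with an $\mathbb R^2$-valued kernel $\mathcal K$. At a frequency $0\ne\nu\in(-n/2,n/2]^2$, its symbol has norm
$$\big(4\sin^2(\pi\nu_1/n)+4\sin^2(\pi\nu_2/n)\big)^{-1/2}\le \frac{n}{4\|\nu\|}.$$
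Parseval's identity and the Hausdorff-Young inequality give
$$\sum_j\|\mathcal K_j\|^2\le CL,\qquad \sum_j\|\mathcal K_j\|^4\le C\Big(\frac1m\sum_{\nu\neq0}(n/\|\nu\|)^{4/3}\Big)^3\le C.\tag{3.1}$$

**Lemma 3.1.** *Let $h$ be a level. Suppose that each $\zeta_i$ is a centred function of the noise on $i+W$, with $\mathbb E\zeta_i^2\le C$ and $\mathbb E\zeta_i^{2s}\le Ch^s$. Put $q=D\Delta^+\zeta$. Then, for all $z$,*
$$|\langle\zeta,z\rangle|\le\sum_i\min(\|q_i\|,h)\|d_iz\|+Y_\zeta\|z\|_\infty+|\bar\zeta|\,\|z\|_1,$$
*where $Y_\zeta\ge0$, $\mathbb EY_\zeta\le Cmh^{1-s}$ and $\mathbb E\bar\zeta^2\le C/m$.*

*Proof.* Since $\zeta=D^Tq+\bar\zeta\mathbf 1$, the inequality holds with $Y_\zeta=3\sum_i(\|q_i\|-h)_+$. Rosenthal's inequality [13] states that independent centred variables satisfy
$$\mathbb E\Big|\sum X_j\Big|^{2s}\le C\Big(\sum\mathbb EX_j^2\Big)^s+C\sum\mathbb E|X_j|^{2s}.$$
Applying it in each class and using (3.1) gives $\mathbb E\|q_i\|^{2s}\le C(L^s+h^s)\le Ch^s$. Therefore $\mathbb E(\|q_i\|-h)_+\le h^{1-2s}\mathbb E\|q_i\|^{2s}\le Ch^{1-s}$. The bound on $\bar\zeta$ also follows from independence within classes. □

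The Cauchy term will enter through one of the functions
$$A_1(t,e)=\int_0^t\psi(t'-e)\,dt',\qquad A_2(t,e)=t\,\psi(t-e).$$
Define $\mathcal N(z)=\max_{A\in\{A_1,A_2\}}\big(\langle w,z\rangle-\sum_iA(z_i,\varepsilon_i)\big)$.

**Proposition 3.1** (Noise estimate). *Let $h$ be a level, $q=D\Delta^+[w]_h$ and $T_0=128b$. There is a function $Y\ge0$ of the noise, with $\mathbb EY\le Cmh^{2-s}$ and $C$ independent of $h$, such that for all $z$,*
$$\mathcal N(z)\le\sum_i\min(\|q_i\|,h)\,\|d_i[z]_{64h}\|+2h\,\mathrm{TV}([z]_{T_0})+\tfrac18\|z\|^2+Y.\tag{3.2}$$
*In particular, for every gauge $\vartheta$,*
$$\mathcal N(z)\le\frac{576\,h^2}{\vartheta(h)}R_\vartheta(z)+\tfrac18\|z\|^2+Y.\tag{3.3}$$

*Proof.* Put $w'=[w]_h$ and $z'=[z]_{64h}$. Then
$$\langle w-w',z\rangle\le16\|w-w'\|^2+\tfrac1{64}\|z\|^2,\qquad\langle w',z-z'\rangle\le\tfrac1{64}\|z\|^2.$$
By (2.4), $\mathbb E\|w-w'\|^2\le Cmh^{2-s}$, and $w'$ satisfies the hypotheses of Lemma 3.1. That lemma bounds $\langle w',z'\rangle$ by the first sum in (3.2) plus
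$$64hY_{w'}+16m(\overline{w'})^2+\tfrac1{64}\|z\|^2.$$

Now fix $A\in\{A_1,A_2\}$ and put $z''=[z]_{T_0}$. Since $|A(t,e)|\le b|t|$, replacing $z$ by $z''$ changes $\sum_iA(z_i,\varepsilon_i)$ by at most $\|z\|^2/64$. A residue calculation gives
$$\mathbb E\,\psi(t-\varepsilon_i)=\frac{t}{\mu((\gamma+\xi)^2+t^2)},$$
so $\mathbb EA(t,\varepsilon_i)\ge0$. Consequently $A(t,\varepsilon_i)\ge\int_0^t\zeta_i(t')\,dt'$, where $\zeta_i(t)=\partial_tA(t,\varepsilon_i)-\mathbb E\,\partial_tA(t,\varepsilon_i)$.

For $|t|\le T_0$, both $\zeta_i(t)$ and its derivative are centred and uniformly bounded. The variable
$$\zeta^*:=\sup_{|t|\le T_0}|\bar\zeta(t)|\le|\bar\zeta(0)|+\int_{-T_0}^{T_0}|\bar\zeta'(t)|\,dt$$
therefore satisfies $\mathbb E(\zeta^*)^2\le C/m$.

Let $\chi_t$ be the indicator of $\{z''>t\}$ for $t>0$, and of $\{z''<t\}$ for $t<0$. The coarea formula on each edge gives $\int\mathrm{TV}(\chi_t)\,dt\le2\mathrm{TV}(z'')$. By Lemma 3.1,
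$$-\sum_iA(z_i'',\varepsilon_i)\le\int_{-T_0}^{T_0}|\langle\zeta(t),\chi_t\rangle|\,dt\le2h\,\mathrm{TV}(z'')+\int_{-T_0}^{T_0}Y_{\zeta(t)}\,dt+\zeta^*\|z\|_1 .$$
Finally, $\zeta^*\|z\|_1\le16m(\zeta^*)^2+\|z\|^2/64$.

Let $Y$ be the sum of all terms independent of $z$, for both choices of $A$. Since $mh^{2-s}\ge1$, this proves (3.2). Inequality (3.3) follows from $\mathrm{TV}(z'')\le\mathrm{TV}(z')$ and (2.1). □

Call $(u,\vartheta)$ a *solution pair* if either $u$ is a global minimizer and $\vartheta=\varphi$, or $u$ is critical and $\vartheta=\theta$. For a reference image $y$, put $z=H(u-y)$ and
$$B_i=\sup_t\big|G_i'((Hy)_i+t)-\big(t-w_i+\psi(t-\varepsilon_i)\big)\big|.$$
In the first case use $F(u)\le F(y)$, and in the second use (2.3) with $v=u-y$. Both give
$$\lambda R_\vartheta(u)+\tfrac12\|z\|^2\le\lambda\varphi'(0)\mathrm{TV}(y)+\mathcal N(z)+\langle B,|z|\rangle.\tag{3.4}$$
By (2.1), $R_\vartheta(z)\le N(R_\vartheta(u)+\varphi'(0)\mathrm{TV}(y))$. Set $C_1=1152N$. Whenever $\lambda\vartheta(h)\ge C_1h^2$, (3.3) and (3.4) yield
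$$\frac{\lambda}{2N}R_\vartheta(z)+\tfrac38\|z\|^2\le2\lambda\varphi'(0)\mathrm{TV}(y)+\langle B,|z|\rangle+Y.\tag{3.5}$$

**Theorem 3.1** (Upper bounds). *Fix $\varphi$. The following bounds hold with constants independent of $x\in\mathcal X$.*

*(a) If $\lambda=C_1nh_\varphi^{2-s}$, all global minimizers satisfy $m^{-1}\|H(u-x)\|^2\lesssim h_\varphi^{2-s}$.*

*(b) If $\lambda=C_1nh_\theta^{2-s}$, all critical points satisfy $m^{-1}\|H(u-x)\|^2\lesssim h_\theta^{2-s}$.*

*Proof.* Take $y=x$. By (2.4), $B_i$ is at most the oscillation of $Hx$ on $i+W$. Thus $\|B\|^2\le\|B\|_1\le C\,\mathrm{TV}(x)\le Cn$, and
$$\langle B,|z|\rangle\le Cn+\tfrac18\|z\|^2.\tag{3.6}$$
With $h=h_\vartheta$ we have $\lambda\vartheta(h)=C_1h^2$, so (3.5) gives $\|z\|^2\le C(\lambda n+n+Y)$. The right side has expectation at most $Cmh^{2-s}$. □

### 3.2 Lower bounds

We first show that a large weight erases a bar. The envelope $\omega$ below allows us to treat one potential, or all potentials, by the same argument.

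**Proposition 3.2** (Large weights). *Fix a gauge $\omega$ and $\delta>0$. Let $\ell=\lceil nh_\omega^{2-s}\rceil$ and $x=x^\ell$. There are constants $K\ge1$ and $C_2$ such that, with $h=Kh_\omega$, the following holds with probability at least $1-\delta$. For all $\varphi$ and $\lambda$, every solution pair with*
$$\vartheta(t)/\vartheta(1)\le\omega(t)/\omega(1)\quad(t\ge1)\tag{3.7}$$
*and $\lambda\vartheta(h)\ge C_2h^2$ satisfies $\|H(u-x)\|^2\ge\ell n/40$.*

*Proof.* Note that $\ell\to\infty$ and $\ell=o(n)$. Take $y=\frac13\mathbf 1$. By (2.4), $B_i\le1+2b$, and $B$ vanishes outside a band $S$ of $2\ell$ columns.

Put $T=16(1+2b)$. In each row, the maximum of $|[z]_T|$ is at most the row mean of $|z|$ plus the variation of $[z]_T$ along the row. Hence
$$\sum_{i\in S}|z_i|\le2\ell\big(\|z\|+\mathrm{TV}([z]_T)\big)+\|z\|^2/T,$$
and (2.1) gives
$$\langle B,|z|\rangle\le\frac{C\ell}{\vartheta(1)}R_\vartheta(z)+\tfrac18\|z\|^2+C\ell^2.$$

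The hypotheses imply $\lambda\vartheta(1)\ge C_2\omega(1)h^2/\omega(h)\ge C_2\omega(1)\ell/2$. For large $C_2$, inequality (3.5) therefore gives $\|z\|^2\le4Y+C\ell^2$. Since $\mathbb EY\le CK^{2-s}\ell n$, a large $K$ ensures $\|z\|^2\le\ell n/40$ with probability at least $1-\delta$.

On the other hand, $\|H(x-y)\|^2\ge(\ell-C)n/9\ge\ell n/10$. The triangle inequality finishes the proof. □

Next we show that a small weight leaves many peaks of the median filter in place.

**Definition 3.1.** A pixel $i$ is an *$M$-peak* if $\varepsilon_i\ge M$, $w_i\ge M$, $|\varepsilon_j|\le\sqrt M$ at its four neighbours, and
$$|w_j|\le\sqrt M\,|i-j|\quad\text{for all }j\ne i.$$

Distinct peaks are at distance at least $\sqrt M$.

**Lemma 3.2.** *If $M$ is a level, then with high probability there are at least $cmM^{-s}$ $M$-peaks.*

*Proof.* Choose $Q\subset W$ with $s$ elements, containing the centre and the four corners but no neighbour of the centre. Call $i$ a candidate if $\varepsilon\ge M$ on $i+Q$. This event has probability of order $M^{-s}$ and implies $w_i\ge M$. The mean number of candidates tends to infinity. By finite-range dependence, the variance is at most a constant times the mean. So there are at least $cmM^{-s}$ candidates with high probability.

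Condition on $i$ being a candidate, and consider the boundedly many windows that meet $i+W$. With probability $1-O(M^{-1/2})$, all their entries outside $i+Q$ have modulus at most $\sqrt M$. Each of these windows other than $i+W$ misses a corner of $i+W$. It thus has at least $s$ such entries, and its median has modulus at most $\sqrt M$.

The remaining windows are unaffected by the conditioning. They violate Definition 3.1 with total probability at most $CM^{-s/2}\sum_{j\ne i}|i-j|^{-s}=o(1)$. The expected number of candidates that are not peaks is therefore $o(mM^{-s})$, and Markov's inequality applies. □

**Proposition 3.3** (Small weights). *Fix $C_2>0$ and a level $h$, and let $x\in\mathcal X$. With high probability, the following holds for all $\varphi$ and $\lambda$. If $u$ is a global minimizer and $\lambda\varphi(h)\le C_2h^2$, or if $u$ is critical and $\lambda\varphi'(0)\le C_2h$, then $|H(u-x)|>h$ on at least $cmh^{-s}$ pixels.*

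*Proof.* Let $M=N(4C_2+4)h$ and let $i$ be an $M$-peak. Choose $i'$ so that the probability vector $v=H\delta_{i'}$ has $v_i\ge1/N$.

Suppose that $|H(u-x)|\le h$ on the support of $v$. Since $g\ge w$, for $0\le t\le h$ we have
$$\sum_jv_jG_j'\big((Hu)_j+tv_j\big)\le2h+1+b+C\sqrt M-M/N\le-(4C_2+1)h.$$
In the first case, $\lambda R_\varphi(h\delta_{i'})\le4\lambda\varphi(h)\le4C_2h^2$, so $F(u+h\delta_{i'})<F(u)$. In the second case, the left side of (2.3), tested with $\delta_{i'}$, is at most $-h$. Both are contradictions.

The supports belonging to different peaks are disjoint, so Lemma 3.2 gives the count. □

Arbitrary critical points require a local version of Proposition 3.2.

**Lemma 3.3.** *Fix $\varphi$. Let $x=x^\ell$, where $\ell\to\infty$ and $\ell=o(n)$, and let $Z$ be the band of $7\ell$ columns centred on the bar. There is $c_0>0$ such that every critical point with $\sum_Z|u_i-x_i|\le c_0\ell n$ satisfies*
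$$\lambda n\le C\sum_{i\in Z}(1+u_i^2+w_i^2).$$

*Proof.* Let $\chi\in[0,1]^J$ depend only on the column, equal $1$ on the central $3\ell$ columns, vanish outside the central $5\ell$, and have increments at most $1/\ell$. Test (2.3) with $v=\chi\,(u-\frac13\mathbf 1)$. Because $x=1/3$ wherever $\chi$ varies,
$$\sum_i\|d_iv-\chi_id_iu\|\le c_0n.$$
The fidelity term involves only pixels of $Z$, and $|G_i'(t)|\le|t|+|w_i|+1+b$. Hence
$$\lambda\sum_i\chi_i\theta(\|d_iu\|)\le\lambda\varphi'(0)c_0n+C\sum_Z(1+u_i^2+w_i^2).$$

If $c_0\le1/18$, at least half of the rows have total absolute error at most $\ell/9$ in $Z$. Each such row has a pixel in the bar and a pixel in the next $\ell$ columns with error at most $1/9$. The values of $u$ at these two pixels differ by at least $1/9$. By subadditivity, the left side is at least $\lambda n\theta(1/9)/2$. It suffices to take $c_0=\min\{1/18,\ \theta(1/9)/(4\varphi'(0))\}$. □

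**Theorem 3.2** (Lower bounds). *In each statement, $x$ is a bar of suitable deterministic width, and the bound holds simultaneously for all $\lambda>0$.*

*(a) For fixed $\varphi$, all global minimizers satisfy $m^{-1}\|H(u-x)\|^2\gtrsim h_\varphi^{2-s}$.*

*(b) Simultaneously for all $\varphi$ satisfying Assumption 2.1, all global minimizers satisfy $m^{-1}\|H(u-x)\|^2\gtrsim n^{-(s-2)/(s-1)}$.*

*(c) For fixed $\varphi$, all critical points satisfy $m^{-1}\|u-x\|^2\gtrsim n^{-(s-2)/(s-1)}$.*

*Proof.* For (a) take $\omega=\varphi$. For (b) take $\omega(t)=t$, so that (3.7) holds for every gauge. Let $\ell,h,C_2$ be as in Proposition 3.2. If $\lambda\varphi(h)\ge C_2h^2$, that proposition gives squared error at least $mh_\omega^{2-s}/40$. Otherwise Proposition 3.3 gives at least $cmh^{2-s}$.

For (c) take $h=n^{1/(s-1)}$ and $\ell=\lceil h\rceil$, so that $\ell n\ge mh^{2-s}$. By (2.4), $\sum_Zw_i^2\lesssim\ell n$. If $\|u-x\|^2>c_0^2\ell n/7$, we are done. Otherwise the Cauchy-Schwarz inequality shows that Lemma 3.3 applies, and it gives $\lambda\le Ch$. Proposition 3.3 then yields $\|u-x\|^2\ge\|H(u-x)\|^2\ge cmh^{2-s}$. □

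## 4 Error analysis of the algorithm

In this section $H=I$, and IIAPL is run with
$$0<\rho\le\alpha\mu/m\tag{4.1}$$
from $u^0=f$ or $u^0=0$. Any inexact steps allowed in Section 2.3 may be taken. We begin with a pointwise bound that does not depend on the weights.

**Lemma 4.1.** *There is $C_3\ge1$ such that, with high probability, every connected $E\subset J$ satisfies*
$$\sum_{i\in E}(|w_i|+2L)\le C_3L\big(|E|+\max_E|w|\big).\tag{4.2}$$

*Proof.* With high probability $\max|w|\le n$. For $1\le2^l\le n$, consider the number of pixels with $|w_i|>2^l$ in a ball of radius $\lceil2^{ls/2}\rceil$. Its mean is bounded by (2.4). Chernoff's bound in each class and a union bound show that, with high probability, all these numbers are at most $CL$.

A walk around a spanning tree shows that $E$ is covered by at most $1+2|E|2^{-ls/2}$ such balls. Now sum the inequality $|w_i|\le1+\sum_{l\ge0}2^l\mathbf 1_{\{|w_i|>2^l\}}$ over $E$. Only indices with $2^l<\max_E|w|$ contribute, and $\sum_l2^{l(1-s/2)}<\infty$. □

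**Proposition 4.1** (Pointwise bound). *With high probability, for all $\varphi$ and $\lambda$, every iterate $u=u^{k+1}$ and every critical point $u$ satisfies an equation*
$$\sum_i\kappa_i\langle\sigma_i,d_iv\rangle+\langle u-\tilde g,v\rangle=0\quad\text{for all }v,\qquad\|\tilde g-w\|_\infty\le2L.\tag{4.3}$$
*Here $\kappa_i\ge0$ and the $\sigma_i$ are as in (2.3). For iterates, $\kappa_i=\lambda\varphi'(\|d_iu^k\|)$. Moreover,*
$$|u_j|\le C_3L(1+U_j),\qquad U_j:=\max_i\frac{|w_i|}{1+|i-j|}.\tag{4.4}$$

*Proof.* The equation holds with $\tilde g=g-\psi(u-f)+r$. For critical points $r=0$. For iterates, $r=\lambda\tau^{k+1}-\lambda\rho(u^{k+1}-u^k)$, and (4.1) gives $\|r\|\le\frac3{2m}\|u^{k+1}-u^k\|$.

Testing with $v=u$ gives $\|u\|\le\|\tilde g\|$. By induction,
$$\|u^k\|\le\|f\|+2\|g\|+2bn\le C(\|\varepsilon\|+n)\quad\text{for all }k.$$
Truncating the entries of $\varepsilon$ at $tm$ shows that $\mathbb P(\|\varepsilon\|>tm)\le C/t$. So with high probability $\|r\|\le L$ at every step. With (2.4), this proves (4.3).

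On an edge whose endpoints have different values of $u$, the corresponding component of $\sigma_i$ has the sign of that difference. Testing (4.3) with the indicator of a connected component $E$ of a superlevel set of $u$ therefore gives
$$\sum_Eu_i\le\sum_E\tilde g_i.\tag{4.5}$$
The reverse inequality holds for sublevel sets.

Apply (4.5) to the component of $j$ in $\{u\ge u_j\}$. Every $i\in E$ has $1+|i-j|\le|E|$, so (4.2) gives the upper bound in (4.4). The lower bound is symmetric. □

**Theorem 4.1** (Start at the noisy image). *Let $H=I$ and $u^0=f$. For fixed $\varphi$ there is a bar $x$ such that, simultaneously for all $\alpha,\rho$ satisfying (4.1), all outputs satisfy*
$$m^{-1}\|u-x\|^2\gtrsim h_\theta^{2-s}.$$
*There is also a bar on which the lower bound $n^{-(s-2)/(s-1)}$ holds simultaneously for all such $\alpha,\rho$ and all $\varphi$ satisfying Assumption 2.1.*

*Proof.* Apply Proposition 3.2 with $\vartheta=\theta$, taking $\omega=\theta$ for the first claim and $\omega(t)=t$ for the second. This leaves the case $\lambda\varphi'(h)\le C_2h$.

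Let $M=(16C_2+8)h$ and let $i$ be an $M$-peak. We prove by induction that
$$u_i^k\ge M/2,\qquad u_j^k\le M/2-h\quad\text{for the four neighbours }j\text{ of }i.\tag{4.6}$$
This holds for $u^0=f$. Assume it for $k$ and put $u=u^{k+1}$. The three stencils containing $i$ then have weights at most $\lambda\varphi'(h)\le C_2h$. Testing (4.3) with $\delta_i$ gives
$$u_i\ge M-2L-4C_2h\ge M/2.$$

For a neighbour $j$, let $E$ be its component in $\{l\ne i:u_l\ge u_j\}$, and test with $\mathbf 1_E$. Only the edges joining $E$ to $i$ can contribute negatively to the first sum in (4.3). Thus $\sum_E(u_l-\tilde g_l)\le4C_2h$.

Every pixel of $E$ is within distance $|E|$ of $i$, so $\max_E|w|\le\sqrt M\,|E|$. By (4.2) and $h\ge cn^{1/s}$,
$$u_j\le4C_2h+C_3L(1+\sqrt M)\le M/2-h.$$
This proves (4.6). Every output is therefore at least $M/2$ at every peak, and Lemma 3.2 gives $\|u-x\|^2\ge cmh^{2-s}$. □

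The first bound matches Theorem 3.1(b). The cause of the loss is that $u^0=f$ assigns small weights around the peaks from the outset. A constant start avoids this. The difficulty is to show that the few peaks which survive the first step cannot release the others during arbitrarily many later steps.

**Theorem 4.2** (Start at zero). *Let $H=I$ and $u^0=0$, and fix $\varphi$. There is $C_4$ such that, for $\lambda=C_4n^{1/(s-1)}\log^4n$ and under (4.1), all outputs satisfy*
$$m^{-1}\|u-x\|^2\lesssim n^{-(s-2)/(s-1)}\log^4n,$$
*with constants independent of $x\in\mathcal X$.*

*Proof.* We work on the events of Lemma 4.1 and Proposition 4.1. Put
$$h=n^{1/(s-1)},\qquad\Lambda=10C_3L,\qquad T=C_3L(1+\Lambda).$$
Then $mh^{2-s}=nh$. Since $\theta$ is nondecreasing,
$$\lambda\varphi'(6T)\ge\lambda\theta(1)/(6T)\ge cC_4hL^2.\tag{4.7}$$

*Step 1: clusters.* Around every pixel $i$ with $|w_i|>\Lambda$, draw the ball of radius $2|w_i|/\Lambda$. Call the connected components of their union *clusters*. By (4.4), if an iterate or an output has $|u_j|>T$, then the ball of radius $2$ around $j$ lies in one cluster.

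Let $o$ maximize $|w|$ on a cluster $\Gamma$. Any $j\in\Gamma$ is joined to $o$ by a chain of distinct balls, in which consecutive balls meet or are adjacent. Passing through their centres gives a connected set $E\subset\Gamma$, containing $j$ and $o$, with
$$|E|\le\frac5\Lambda\sum_{\text{centres}}|w_i|\le\frac12\big(|E|+|w_o|\big),$$
where the second inequality is (4.2). Hence $\Gamma$ lies within distance $|w_o|$ of $o$.

Call $\Gamma$ *light* if $|w_o|\le h$. Let $\Omega$ be the union of the other clusters.

*Step 2: $|u^k|\le2T$ on every light cluster, for all $k$.* This is true for $k=0$. Assume it for $k$ on a light cluster $\Gamma$, and put $u=u^{k+1}$.

Link two pixels of $\{|u|>T\}$ if their distance is at most $2$, and let $P$ be a linked component that meets $\Gamma$. By Step 1, all pixels within distance $2$ of $P$ lie in $\Gamma$. Adding at most $|P|$ of them makes $P$ connected. Also, $P$ is a union of components of $\{u>T\}$ and $\{u<-T\}$. So (4.5) and (4.2) give
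$$T|P|\le\sum_P|\tilde g_i|\le C_3L(2|P|+h).$$
Since $T\ge4C_3L$, it follows that $\sum_P|\tilde g_i|\le2C_3Lh$ and $|P|\le h<m$.

Let $v=(u-[u]_T)\mathbf 1_P$ and $V=\|v\|_\infty$. On a stencil meeting $P$ we have $\kappa_i\ge\lambda\varphi'(6T)$, and $v=u-[u]_T$ on the whole stencil. As $t\mapsto t-[t]_T$ is nondecreasing and $1$-Lipschitz, $\langle d_iu,d_iv\rangle\ge\|d_iv\|^2$. Hence
$$\langle\sigma_i,d_iv\rangle\ge\frac{\|d_iv\|^2}{3(T+V)}.$$
On all other stencils $d_iv=0$.

Since $v_j-\bar v=\langle D\Delta^+\delta_j,Dv\rangle$ and $v$ vanishes somewhere, (3.1) gives $V^2\le CL\|Dv\|^2$. Testing (4.3) with $v$ and using $\langle u,v\rangle\ge0$, we obtain
$$\frac{\lambda\varphi'(6T)\,V^2}{CL(T+V)}\le2C_3LhV.$$
For large $C_4$, (4.7) rules out $V\ge T$. This completes the induction.

By Steps 1 and 2, every output satisfies $\|d_iu\|\le6T$ for all $i\notin\Omega$.

*Step 3: the noise on $\Omega$.* Let $q=D\Delta^+[w]_h$. By Step 1,
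$$\sum_{i\in\Omega}\|q_i\|^2\le Y':=\sum_{o\in J}\mathbf 1_{\{|w_o|>h\}}\sum_{|i-o|\le|w_o|}\|q_i\|^2.$$
Fix $o$, and split $[w]_h$ according to whether the window of a pixel meets $o+W$. By (3.1), the boundedly many pixels whose windows do so contribute to $q$ a field of squared norm at most $Ch^2L$. The other pixels contribute a field that is independent of $w_o$ and has second moment at most $CL$ at each pixel. Thus
$$\mathbb EY'\le CLm\,\mathbb E\big[w_o^2\mathbf 1_{\{|w_o|>h\}}\big]\le CLnh.$$

*Step 4: the error.* Let $u$ be an output and $z=u-x$. Combining (3.2), (3.4) and (3.6) gives
$$\lambda R_\theta(u)+\tfrac14\|z\|^2\le C\lambda n+Y+\sum_i\min(\|q_i\|,h)\|d_iz\|+2h\,\mathrm{TV}([z]_{T_0}).$$
Since $\|Dz\|^2\le8\|z\|^2$, the sum over $\Omega$ is at most $16Y'+\|z\|^2/8$. By Step 2, the sum outside $\Omega$ is at most $2hn+hR_\theta(u)/\varphi'(6T)$. By (2.1), the last term is at most $Ch(R_\theta(u)+n)$.

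In view of (4.7), the left side absorbs both multiples of $R_\theta(u)$. Therefore $\|z\|^2\le C(\lambda n+Y+Y')\lesssim nhL^4$. □

Finally, the loss relative to $n^{-1}$ remains polynomial if the restored image is projected onto the range of grey values. Let $\Pi$ be the projection onto $[0,1]^J$.

**Proposition 4.2** (Projected restorations). *Let $H=I$ and fix $\varphi$. There is a bar $x$ such that, simultaneously for all $\lambda>0$, all critical points satisfy*
$$m^{-1}\|\Pi u-x\|^2\gtrsim n^{-s/(s+1)}\log^{-4}n.$$

*Proof.* Take $h=n^{1/(s+1)}$ and $x=x^\ell$ with $\ell=\lceil h/L^2\rceil$. We have $\mathbb EU_j^3\le C\sum_i(1+|i-j|)^{-3}\le C$. So (4.4) gives
$$\sum_Z(1+u_i^2+w_i^2)\lesssim L^2\ell n$$
for all critical points. Since $x_i\in\{1/3,2/3\}$, we also have $|u_i-x_i|\le(1+3|u_i|)\,|(\Pi u)_i-x_i|$.

Suppose that $\|\Pi u-x\|^2\le c\ell n/L^2$ for a small $c$, since otherwise we are done. By the Cauchy-Schwarz inequality, Lemma 3.3 applies and gives $\lambda\le Ch$. Proposition 3.3 then provides $cmh^{-s}=cnh$ pixels at which $|\Pi u-x|\ge1/3$. □

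## 5 Examples and comparisons

Solving the equation of Definition 2.1 gives the following orders:

- For $\varphi(t)=\ln(1+at)$, $h_\varphi\asymp(n\log n)^{1/s}$ and $h_\theta\asymp n^{1/s}$.
- For $\varphi(t)=(t+a)^p-a^p$ with $0<p\le1$, both have order $n^{1/(s-p)}$. The corresponding error is $n^{-(s-2)/(s-p)}$.

Table 1 lists the results for the $3\times3$ window.

**Table 1.** Worst-case mean squared error on $\mathcal X$ for the best $\alpha$, with $H=I$, $s=5$ and fixed $a,p$. The IIAPL columns assume (4.1). Starred entries are exact up to a factor $\log^4n$, and the others up to constants.

| Potential | Global minimizer | IIAPL from $f$ | IIAPL from $0$ |
|---|---|---|---|
| $\ln(1+at)$ | $(n\log n)^{-3/5}$ | $n^{-3/5}$ | $n^{-3/4}$ (∗) |
| $(t+a)^p-a^p$ | $n^{-3/(5-p)}$ | $n^{-3/(5-p)}$ | $n^{-3/4}$ (∗) |
| $t$ (TV) | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-3/4}$ |

No estimator has worst-case error of smaller order than $n^{-1}$. Indeed, $\mathcal X$ contains all binary images supported on $\lfloor n/2\rfloor$ given pixels, and under the uniform prior each of these pixels has a constant Bayes risk.

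Conversely, by [10, Theorem 5], constrained quantile TV denoising satisfies
$$m^{-1}\sum_i\min\big(|u_i-x_i|,\,|u_i-x_i|^2\big)\lesssim n^{-1}\log^2n.$$
After projection onto $[0,1]^J$, its mean squared error obeys the same bound. Hence, for every fixed window and potential, all critical points of the denoising model (2.2) are polynomially suboptimal in the worst case, with or without projection. The exponents tend to $1$ as the window is enlarged.

The table also shows that minimizing (2.2) globally can be harmful. Take the logarithmic potential, the bar of Theorem 3.2(a) and the weight of Theorem 4.2. For the same data and the same objective, the error of every global minimizer exceeds that of the output started at zero by a factor of at least $n^{3/20}$, up to logarithms.

These are asymptotic worst-case statements, with constants that depend on $\xi$. They do not contradict the gains measured in [4] on particular images of moderate size.

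## 6 Conclusions

We found the exact worst-case order of the error, measured after blurring, of global minimizers of the convexified Cauchy model. It is determined by the size of the median window and the growth of the potential. Under Assumption 2.1, no potential gives a better order than TV. For denoising with a small proximal parameter and either nonconvex family of [4], changing the initial image of IIAPL from $f$ to zero improves the order polynomially.

Two cases are not settled here. For a noninvertible blur, our upper bounds control $H(u-x)$ and not $u-x$. Also, condition (4.1) excludes a fixed $\rho$ as $n\to\infty$ at the optimal weights. For such $\rho$, Theorems 3.1(b) and 3.2(c) still bound the denoising error of IIAPL from both sides, but they do not identify its order.
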